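# Mansour's Conjecture is False for Higher Moments and for One-Sided Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour's conjecture says that a $t$-term DNF formula can be approximated in mean square, to any fixed accuracy, by a polynomial with $\mathrm{poly}(t)$ Fourier coefficients. The polynomials with which Klivans, Lee and Wan settled its first cases do more. They vanish wherever the formula is false, and for read-once formulas they can make any fixed moment of the error small. We show that both strengthenings of the conjecture are false.

For every $q>2$, approximating some monotone $t$-term formulas in $L_q$ takes $2^{(\log t)^{1+\Omega(1)}}$ coefficients. Thus even Mansour's unconditional bound $t^{O(\log\log t)}$ fails above $q=2$.

For $q=2$, approximators that do not change sign on the falsifying assignments can require $t^{\Omega(\log\log t)}$ coefficients. This covers all sandwiching polynomials and all polynomials in the terms. We determine the optimal degree of such approximators: it is $\Theta(\log t\log\log t)$, where the constructions of Bazzi and Razborov give $O(\log^2t)$.

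## 1 Introduction

Consider a DNF formula $f=T_1\vee\cdots\vee T_t$ and a real polynomial $p$. We study how many Fourier coefficients $p$ needs in order to satisfy

$$\mathbf E\big[|p(x)-f(x)|^q\big]\le\epsilon,$$

where $x$ is uniform and $\epsilon$ is a small constant.

For $q=2$, degree $O(\log t)$ is enough [Bop97], and Mansour [Man95] proved that $t^{O(\log\log t)}$ coefficients are enough. He conjectured that the right bound is $t^{O(\log 1/\epsilon)}$ [Man94]. Sparse approximators lead to agnostic learning algorithms [GKK08], and sparse approximators that sandwich $f$ lead to pseudorandom generators [DETT10].

Klivans, Lee and Wan [KLW10] verified the conjecture for random formulas and for formulas of constant read. Their basic approximator is $P_d(T_1+\cdots+T_t)$, where $P_d(0)=0$ and $P_d(1)=\cdots=P_d(d)=1$. It is zero on $f^{-1}(0)$, and it lies above or below $f$ according to the parity of $d$. For read-once formulas, the tail estimate that bounds its error works for every fixed $q$.

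It is natural to hope that all DNF formulas have sparse approximators of this kind, and that Mansour's conjecture could be proved by constructing them. We show that they do not exist.

### 1.1 Our Results

Write $\|p\|_q=\mathbf E[|p|^q]^{1/q}$, and let $\|\hat p\|_1$ be the sum of the absolute values of the Fourier coefficients of $p$. All our lower bounds on $\|\hat p\|_1$ also bound the number of nonzero coefficients (Fact 5).

**Theorem 1.** *There are absolute constants $c>0$ and $t_0$ with the following property. For every $q\in(2,3]$ and $t\ge t_0$, there is a monotone DNF formula $f$ with at most $t$ terms such that every $p$ with $\|p-f\|_q\le0.49$ satisfies*
$$\deg p\ge k\quad\text{and}\quad\|\hat p\|_1\ge2^k,\qquad\text{where } k=c\,(\log t)^{1+c(q-2)}.$$

The constant polynomial $1/2$ has error $0.5$, so sparse polynomials achieve almost nothing on these formulas. The case $q>3$ follows from $q=3$. Since the constants do not depend on $q$, polynomial sparsity already fails at $q=2+\omega(1/\log\log t)$. For degree, the exponent $1+\Theta(q-2)$ is the true one (Proposition 12).

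Our other results concern $q=2$. Call $p$ *one-sided* for $f$ if $p\ge0$ throughout $f^{-1}(0)$ or $p\le0$ throughout $f^{-1}(0)$. Upper and lower sandwiching polynomials are one-sided. So is every polynomial in functions that vanish on $f^{-1}(0)$, which includes all the approximators of [KLW10].

**Theorem 2.** *For all large $t$ there is a monotone DNF formula $f$ with at most $t$ terms such that every one-sided $p$ with $\mathbf E[(p-f)^2]\le10^{-4}$ has degree $\Omega(\log t\log\log t)$ and $\|\hat p\|_1\ge t^{\Omega(\log\log t)}$.*

The degree bound is tight.

**Theorem 3.** *Let $f$ be a $t$-term DNF formula, let $0<\epsilon\le1/2$, and put $w=\lceil\log(4t/\epsilon)\rceil$. There is a polynomial $p$ that vanishes on $f^{-1}(0)$, satisfies $\mathbf E[(p-f)^2]\le\epsilon$, and has degree $d=O(w\log(w/\epsilon))$ and $w^{O(d)}$ nonzero coefficients.*

**Corollary 4.** *For fixed $\epsilon\le10^{-4}$, the worst-case degree of one-sided mean-square approximation of $t$-term DNF formulas is $\Theta(\log t\log\log t)$. The worst-case number of coefficients lies between $t^{\Omega(\log\log t)}$ and $t^{O((\log\log t)^2)}$.*

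These theorems do not decide Mansour's conjecture in its original form, where $q=2$ and the error is two-sided.

### 1.2 Related Work

The bounded-read results of [KLW10] were strengthened by Servedio and Tan [ST19] and by Lecomte and Tan [LT21]. Work of Wu and Peng, and of Gajulapalli and Saraogi, now reaches read $t^{O(1/\log\log t)}$; see the account in [Ghe26, Section 1.4]. Gheorghiu [Ghe26] agnostically learns all DNF formulas with queries, at constant accuracy and in polynomial time, without the conjecture. The sparsity lower bounds in [Man95, DETT10, Ghe26] are polynomial in $t$ for fixed $\epsilon$. We know of no earlier superpolynomial bound for average-case approximation of DNF formulas at constant error.

Approximators that vanish on $f^{-1}(0)$ are the central object in the proofs by Bazzi [Baz07] and Razborov [Raz08] that bounded independence fools DNF formulas. Their constructions have degree $O(\log^2t)$, and De *et al.* [DETT10] obtained spectral norm $t^{O(\log t\log\log t)}$. Theorem 3 improves both bounds. Sandwiching polynomials with small mean-square error are used in learning with distribution shift [KSV24].

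The closest work to Theorem 1 comes from analysis. Mendel and Naor [MN14] conjectured a sharp smoothing estimate in $L_s$ for functions with no low-degree part. A recent preprint [HS26] disproves it for $1<s<2$. By duality, smoothness alone does not give a real-valued function the expected low-degree approximations in $L_q$ for $q>2$, and we do not claim that phenomenon as new. Theorem 1 shows that it occurs for DNF formulas, by a power of $\log t$. This requires control of formula size, which is a much stronger requirement than smoothness. The matching upper bound follows from an inequality of Eskenazis and Ivanisvili [EI20].

### 1.3 Our Approach

**A basic example.** Let $\tau$ indicate that a block of $n$ bits has Hamming weight at least $\theta=n/2+n/L$. Take the OR of $\tau$ over about $1/\mathbf E\tau$ disjoint blocks. The part of an approximator that is additive over the blocks is a sum of independent copies of some polynomial $r$. The $L_q$ norm of such a sum controls both $\|r\|_2$ and $\|r\|_q$.

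The probability of weight $\theta+j$ behaves like $e^{-\lambda j}$ with $\lambda\approx4/L$. So at that weight, $|r|$ must be roughly below both $e^{\lambda j/2}$ and $e^{\lambda j/q}$. The minimum of these two bounds has a corner at $j=0$. We show that when $L\ll\log n$, even a polynomial of degree $n/2$ cannot fill the corner. The obstruction is the logarithmic integral of classical function theory [Koo88].

On the other hand, a random monotone formula with terms of length $O(n/L)$ imitates $\tau$, as in the work of Talagrand [Tal96] and O'Donnell and Wimmer [OW07]. The degree needed for the resulting formula exceeds its term length by a factor $\Omega(L)$.

**Higher moments.** We take $L$ to be a large constant and compose this formula with itself. The dual witnesses are composed too, in the spirit of [SZ09, She13]. Between levels we insert a tribes formula, which makes the witness accurate enough to be used again. Each level doubles the ratio of degree to term length.

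**One-sided error.** A sign condition brings in the $L_1$ norm, so the same corner appears between $L_1$ and $L_2$. Taking $L$ of order $\log n$ gives Theorem 2. For Theorem 3 we follow Razborov in splitting $f$ according to its first satisfied term. We place this decomposition in an analytic family and avoid the union bound over terms. The logarithmic integral then reappears as the cost of truncation.

## 2 Preliminaries

Expectations are uniform, $\log$ is base two, and $\langle g,h\rangle=\mathbf E[gh]$. We write $q'=q/(q-1)$. The product of copies of $g$ on $m$ disjoint blocks is $g^{\otimes m}$. For Boolean $h$, the function $g\circ h$ replaces each input of $g$ by a copy of $h$ on fresh variables.

Suppose $g$ and $h$ are monotone DNF formulas with $t_g$ and $t_h$ terms, of lengths $w_g$ and $w_h$. Then $g\circ h$ has a monotone DNF formula with $t_gt_h^{w_g}$ terms of length $w_gw_h$.

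### 2.1 Sparse Polynomials

We use the expansion $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. For $z\in\mathbb C$, put $U_zg=\sum_Sz^{|S|}\hat g(S)\chi_S$. We say that $g$ has *order* $k>0$ if $\hat g(S)=0$ whenever $|S|<k$.

Degree bounds become sparsity bounds by a variant of the substitution of Krause and Pudlák [KP97]. Let $g^*=g\circ\mathrm{Maj}_3$. Majority is balanced, so this operation preserves norms and inner products.

**Fact 5.** *Suppose $g$ has order $k$, $\mathbf E|g|\le3$, and $\langle p,g^*\rangle\ge1/200$. Then $\deg p\ge k$ and $\|\hat p\|_1\ge2^k/600$. If also $\|p\|_2\le2$, then $p$ has at least $\|\hat p\|_1^2/4$ nonzero coefficients.*

*Proof.* The function $(-1)^{\mathrm{Maj}_3}$ has mean zero, and its nonzero coefficients are $\pm1/2$. So $g^*$ has order $k$, and each of its nonzero coefficients equals $\pm2^{-|S|}\hat g(S)$ for some $S$. These have magnitude at most $3\cdot2^{-k}$. The last assertion is Cauchy–Schwarz. ■

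### 2.2 Duality

We use the finite-dimensional Hahn–Banach theorem in the following form.

**Fact 6.** *Let $\|\cdot\|$ be a norm on functions on the cube. If $|\langle r,g\rangle|\le\xi\|r\|$ for all $r$ of degree at most $d$, then some function of dual norm at most $\xi$ has the same Fourier coefficients as $g$ up to degree $d$.*

For $1<s\le2$ and real $a,b$, we also have

$$|a+b|^s\le|a|^s+s\,\mathrm{sgn}(a)|a|^{s-1}b+2|b|^s.\tag{1}$$

This follows by integration, since $\mathrm{sgn}(a)|a|^{s-1}$ is Hölder continuous with exponent $s-1$ and constant $2$.

## 3 Polynomials that are small in two norms

Fix an integer $L\ge1000$ and a multiple $n$ of $2L$ with $n\ge e^L$. For $x\in\{0,1\}^n$, let $|x|$ be its Hamming weight. Put

$$\theta=\frac n2+\frac nL,\qquad\tau(x)=\mathbf 1[|x|\ge\theta],\qquad\mu=\mathbf E\tau,\qquad\lambda=\ln\frac\theta{n-\theta},\qquad\xi=(n+1)^2e^{-\sqrt n}.$$

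Then $4/L\le\lambda\le5/L$ and $\xi<10^{-10}$. Hoeffding's inequality gives $\mu\le1/100$.

Let $b(k)=2^{-n}\binom nk$. Comparing consecutive values shows that $b(k)e^{\lambda k}$ is largest at $k=\theta$. Hence

$$b(k)\,e^{\lambda(k-\theta)}\le b(\theta)\le\mu\qquad\text{for all }k.\tag{2}$$

Every moment of $\tau$ equals $\mu$. The next lemma says that a low-degree polynomial with just two moments this small is nearly orthogonal to $\tau$.

**Lemma 7.** *Let $1\le s_0<s_1<\infty$, let $\kappa=1/s_0-1/s_1$, and suppose $n\ge e^{5L/\kappa}$. If $\deg r\le n/2$, $\mathbf E|r|^{s_0}\le\mu$ and $\mathbf E|r|^{s_1}\le\mu$, then $|\langle r,\tau\rangle|\le\xi\mu$.*

*Proof.* Consider the entire function

$$\Psi(z)=\frac{\mathbf E\big[r(x)\,e^{z(|x|-\theta)}\big]}{(n+1)\mu},\qquad z=y+i\omega.$$

By log-convexity of moments, $\mathbf E|r|^s\le\mu$ for all $s\in[s_0,s_1]$. By (2), $\mathbf Ee^{\lambda(|x|-\theta)}\le(n+1)\mu$. Hölder's inequality therefore gives $|\Psi|\le1$ on the line $y=\lambda(1-1/s)$. These lines fill the strip $y_0\le y\le y_0+\ell$, where $y_0=\lambda(1-1/s_0)$ and $\ell=\kappa\lambda$. In this strip $0\le y\le\lambda$.

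At $\omega=\pm\pi$ we have $e^{z|x|}=\prod_i(-e^y)^{x_i}$. For $|S|\le n/2$, the coefficient of this product at $S$ has magnitude

$$\Big(\frac{e^y-1}2\Big)^{n-|S|}\Big(\frac{e^y+1}2\Big)^{|S|}\le\Big(\frac{e^{2y}-1}4\Big)^{n/2}\le\lambda^{n/2}.$$

Also $|\hat r(S)|\le1$, $|e^{-z\theta}|\le1$ and $\mu\ge2^{-n}$. So $|\Psi(y\pm i\pi)|\le4^n\lambda^{n/2}\le e^{-n}$.

It follows that the subharmonic function

$$\ln|\Psi(y+i\omega)|+n\,\sin\frac{\pi(y-y_0)}\ell\cdot\frac{\cosh(\pi\omega/\ell)}{\cosh(\pi^2/\ell)}$$

is nonpositive on the boundary of the rectangle $[y_0,y_0+\ell]\times[-\pi,\pi]$, and hence inside it. The hypothesis on $n$ gives $\cosh(\pi^2/\ell)\le e^{\pi^2L/(4\kappa)}\le\sqrt n$. Thus $|\Psi|\le e^{-\sqrt n}$ on the segment $y=y_0+\ell/2$, $|\omega|\le\pi$.

Fourier inversion in $\omega$ on this segment yields

$$\big|\mathbf E[r\cdot\mathbf 1[|x|=k]]\big|\,e^{y(k-\theta)}\le(n+1)\mu\,e^{-\sqrt n}.$$

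Summing over $k\ge\theta$ proves the lemma. ■

## 4 A Random Monotone DNF Formula

We now replace $\tau$ by a formula with short terms. Set $W=200n/L$.

**Lemma 8.** *There is a monotone DNF formula $h$ on $n$ variables, with at most $4^W$ terms, all of length $W$, such that $\langle h,\tau\rangle\ge\mu/2$ and $\mathbf Eh\le2\mu$.*

*Proof.* A uniformly random monotone term of length $W$ accepts a given input of weight $k$ with probability $\beta_k=\binom kW/\binom nW$. Let $h$ consist of $\lceil1/\beta_\theta\rceil$ independent random terms. Since $\theta-W\ge n/4$, there are at most $4^W$ of them.

An input of weight at least $\theta$ is accepted with probability at least $1-1/e$. Since $\beta_{k-1}\le(1-W/n)\beta_k$, an input of weight $\theta-j$ is accepted with probability at most $2e^{-200j/L}$. By (2), the expectation of $\langle h,1-\tau\rangle$ is therefore at most

$$2b(\theta)\sum_{j\ge1}e^{-195j/L}\le\frac{2L}{195}\,b(\theta).$$

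For $0\le j<L$ we have $b(\theta+j+1)\ge(1-8/L)\,b(\theta+j)$. Summing gives $\mu\ge Lb(\theta)/9$, so the displayed quantity is below $\mu/10$.

Hence some choice of $h$ has $\langle h,\tau\rangle-\langle h,1-\tau\rangle\ge\mu/2$. Both conclusions follow, because $\langle h,\tau\rangle\le\mu$. ■

Let $N=\lfloor1/(4\mu)\rfloor$, so that $1/5\le N\mu\le1/4$. On disjoint blocks $x^1,\dots,x^N$, define

$$\Gamma=h(x^1)\vee\cdots\vee h(x^N).$$

From $2^{-W}\le\mathbf Eh\le2\mu$ we get $N\le2^W$. So $\Gamma$ has at most $8^W$ terms of length $W$, and it has $M=nN\le n2^W$ variables.

**Lemma 9.** *Let $q\in(2,3]$ and $n\ge e^{30L/(q-2)}$. There is a function $g_\Gamma$ of order $n/2$ with $\|g_\Gamma\|_{q'}\le1$ and $\langle\Gamma,g_\Gamma\rangle\ge0.04$.*

*Proof.* Let $\Lambda=\sum_a(\tau(x^a)-\mu)$. Then $\|\Lambda\|_{q'}\le\|\Lambda\|_2\le1/2$, and

$$\langle\Gamma,\Lambda\rangle=N(1-\mathbf Eh)^{N-1}\langle h,\tau-\mu\rangle\ge N\cdot\tfrac12\cdot(\mu/2-2\mu^2)\ge0.048.$$

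Take any $p$ with $\deg p\le n/2$ and $\|p\|_q\le1$. Put $p_a(x)=\mathbf E[p\mid x^a=x]-\mathbf Ep$. The linear map $p\mapsto(p_a)_a$ satisfies

$$\sum_a\|p_a\|_2^2\le\|p\|_2^2\qquad\text{and}\qquad\max_a\|p_a\|_\infty\le2\|p\|_\infty.$$

By Riesz–Thorin interpolation, $\sum_a\mathbf E|p_a|^s\le2^s$ for $s\in\{2,q\}$.

Let $r=\frac1N\sum_ap_a$. By convexity, $\mathbf E|r/5|^s\le(2/5)^s/N\le\mu$ for both values of $s$. Since $1/2-1/q\ge(q-2)/6$, Lemma 7 applies to $r/5$ and gives

$$|\langle p,\Lambda\rangle|=N|\langle r,\tau\rangle|\le2\xi.$$

By Fact 6, subtracting a function of $L_{q'}$ norm at most $2\xi$ from $\Lambda$ removes all its coefficients up to degree $n/2$. The difference is the required $g_\Gamma$. ■

## 5 Mansour's Conjecture for Higher Moments

In this section $q\in(2,3]$, so $3/2\le q'<2$. A *witness of order $k$* for a Boolean function $f$ is a function $g$ of order $k$ with $\|g\|_{q'}\le1$ and $\langle f,g\rangle\ge1/100$.

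### 5.1 Composing Witnesses

Write $\mathrm{Tr}_{m,J}$ for the OR of $J$ disjoint ANDs of $m$ variables. Composing with it turns weak correlation into close approximation, and loses only a constant factor in the ratio of order to term length.

**Lemma 10.** *There are absolute constants $\delta>0$ and $m_0$ for which the following holds. Suppose $f$ has a witness of order $k$, and $m\ge m_0$. Then there are $J\le2^{21m}$ and a function $g'$ of order $\delta mk$ such that $F=\mathrm{Tr}_{m,J}\circ f$ satisfies $\|2F-1-g'\|_{q'}\le e^{-\delta m}$.*

*Proof.* Let $g$ be the witness, let $\beta=\mathbf Ef$, and let $s=10^{-6}$. Since $\mathbf Eg=0$, Hölder's inequality applied to $f$ and to $1-f$ gives $s\le\beta\le1-s$. By (1),

$$\mathbf E|f-sg|^{q'}\le\beta-\tfrac32\cdot\tfrac s{100}+2s^{3/2}\le(1-10^{-8})\beta.$$

So $\|f-sg\|_{q'}\le(1-10^{-9})\beta^{1/q'}$. Also $\|sg\|_{q'}\le\beta^{1/q'}$.

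*The AND.* Let $A=f^{\otimes m}$ and $\rho=\mathbf EA=\beta^m$. Expand each factor of $A$ as $(f-sg)+sg$. Let $B$ be the sum of the products that contain at least $\delta_1m$ factors $sg$. Then $B$ has order $\delta_1mk$. For a small enough absolute constant $\delta_1>0$,

$$\|A-B\|_{q'}\le\rho^{1/q'}\sum_{j<\delta_1m}\binom mj(1-10^{-9})^{m-j}\le\rho^{1/q'}e^{-\delta_1m}.$$

The function $E=A-B-\rho$ therefore has mean zero and $\|E\|_{q'}\le\rho^{1/q'}\eta$, where $\eta=2e^{-\delta_1m}$. By Hölder's inequality, $|\langle1-A,E\rangle|=|\langle A,E\rangle|\le\rho\eta$.

*The OR.* Let $J$ be the least integer with $(1-\rho)^J\le1/2$. Then $J\rho\le2$, so $J\le2^{21m}$. Using subscripts for copies on disjoint blocks, put

$$X_j=\prod_{a\le j}(1-A_a),\qquad Y_j=\prod_{a\le j}(1-A_a+E_a)=\prod_{a\le j}(1-\rho-B_a).$$

Let $d_j=\|Y_j-X_j\|_{q'}$, so $d_0=0$. We have

$$Y_j-X_j=(Y_{j-1}-X_{j-1})(1-A_j)+Y_{j-1}E_j.$$

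If $d_{j-1}\le1$, then $\|Y_{j-1}\|_{q'}\le2$. Inequality (1), independence of the blocks and Hölder's inequality then give

$$d_j^{q'}\le d_{j-1}^{q'}+4\rho\eta+8\rho\eta.$$

Take $m_0$ large enough that $24\eta\le1$. Induction gives $d_J^{q'}\le24\eta$.

The function $g'=2((1-\rho)^J-Y_J)$ has order $\delta_1mk$. Since $F=1-X_J$,

$$\|2F-1-g'\|_{q'}\le\rho+2\sqrt{24\eta}.$$

As $\rho\le(1-s)^m$, the right side is at most $e^{-\delta m}$ for suitable absolute constants $\delta\le\delta_1$ and $m_0$. ■

**Lemma 11.** *Let $\Gamma$ be as in Lemma 9. Suppose $F$ is Boolean, $g'$ has order $k'$, and $\|2F-1-g'\|_{q'}\le\eta\le1/(1000M)$. Then $\Gamma\circ F$ has a witness of order $k'n/2$.*

*Proof.* For a function $\phi(y)=\phi_0+\phi_1(2y-1)$ of one bit, define

$$S_0\phi=\phi\circ F,\qquad S_1\phi=\phi_0+\phi_1g'.$$

All operator norms below are from $L_{q'}$ to $L_{q'}$. Since $\mathbf Eg'=0$, the law of $F$ has density between $1-\eta$ and $1+\eta$ relative to a uniform bit. So $\|S_0\|\le1+\eta$. Since $|\phi_1|\le\|\phi\|_{q'}$, we also have $\|S_1-S_0\|\le\eta$.

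By Fubini's theorem, the norm of a tensor product of such operators is at most the product of their norms. Replacing one factor at a time gives

$$\|S_1^{\otimes M}\|\le(1+2\eta)^M\le1.003,\qquad\|S_1^{\otimes M}-S_0^{\otimes M}\|\le0.002.$$

The function $g=S_1^{\otimes M}g_\Gamma$ has order $k'n/2$. The density bound gives $\langle\Gamma\circ F,\,g_\Gamma\circ F\rangle\ge0.038$, and hence $\langle\Gamma\circ F,g\rangle\ge0.036$. So $g/1.003$ is a witness. ■

### 5.2 The Counterexample

*Proof of Theorem 1.* Fix the absolute constant $L=\max(1000,\lceil800/\delta\rceil)$. Let $n$ be the least multiple of $2L$ that is at least $e^{30L/(q-2)}$, and construct $\Gamma$. Put

$$m=\max\big(m_0,\lceil\ln(1000M)/\delta\rceil\big),\qquad D=Wm.$$

Then $m=O(n)$, so $\log D=O(1/(q-2))$.

Let $f_0(x)=x$, which has the witness $2x-1$ of order $1$. Define

$$f_{j+1}=\Gamma\circ\mathrm{Tr}_{m,J_j}\circ f_j,$$

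with $J_j$ supplied by Lemma 10. By Lemmas 10 and 11, each step multiplies the order of the witness by $\delta mn/2=(\delta L/400)D\ge2D$. So $f_j$ has a witness of order $(2D)^j$, while its terms have length $D^j$.

Next we count terms. The formula $\Gamma\circ\mathrm{Tr}_{m,J_j}$ has at most $8^W2^{21mW}\le2^{24D}$ terms. If $f_j$ has $2^{\gamma_jD^j}$ terms, then $\gamma_0=0$ and $\gamma_{j+1}\le\gamma_j+24D^{-j}$. Hence $\gamma_j\le48$ for all $j$.

Given $t$, let $j\ge0$ be largest with $D^j\le\sqrt{\log t}$, and put $m'=\lfloor\log t/(71D^j)\rfloor$. Once $t$ exceeds an absolute constant, $m'\ge m_0$ and $e^{-\delta m'}\le10^{-3}$. Apply Lemma 10 to $f_j$ with parameter $m'$, obtaining $F$ and $g$. The formula $f=F^*$ has at most

$$2^{21m'}\cdot2^{48m'D^j}\cdot3^{m'D^j}\le t$$

terms. Since $D^{j+1}>\sqrt{\log t}$, the order of $g$ is

$$\delta m'(2D)^j=\Omega(2^j\log t)=\Omega\big((\log t)^{1+1/(2\log D)}\big).$$

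We have $\mathbf Eg^*=0$ and $\|2f-1-g^*\|_{q'}\le10^{-3}$. So $\langle f,g^*\rangle\ge0.4995$ and $\|g^*\|_{q'}\le1.001$. If $\|p-f\|_q\le0.49$, Hölder's inequality gives $\langle p,g^*\rangle\ge1/200$. Fact 5 completes the proof. ■

The dependence on $q-2$ has the right order.

**Proposition 12.** *For $q\in(2,3]$, $t\ge2$ and $0<\epsilon<1$, every $t$-term DNF formula $f$ has a polynomial $p$ of degree $O_\epsilon\big((\log t)^{1+O(q-2)}\big)$ with $\|p-f\|_q\le\epsilon$.*

*Proof.* Let $\alpha=\pi/\big(2\arcsin(2\sqrt{q-1}/q)\big)=1+O(q-2)$. By [EI20, Theorem 11], every $g$ of integer order $d$ satisfies

$$\|U_{e^{-s}}g\|_{q'}\le\left(\frac{1-\tanh^\alpha(s/2)}{1+\tanh^\alpha(s/2)}\right)^d\|g\|_{q'}\qquad(s\ge0).$$

By [Bop97], $\sum_S|S|\hat f(S)^2=O(\log t)$. Since $|f-U_{e^{-s}}f|\le1$, this gives $\|f-U_{e^{-s}}f\|_q^q=O(s\log t)$.

Choose $s=\Theta(\epsilon^3/\log t)$ and then $d=O_\epsilon((\log t)^\alpha)$. For every $g$ of order $d$ with $\|g\|_{q'}\le1$,

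$$\langle f,g\rangle\le\|f-U_{e^{-s}}f\|_q+\|U_{e^{-s}}g\|_{q'}\le\epsilon.$$

The supremum of the left side is the $L_q$ distance from $f$ to the polynomials of degree below $d$. ■

## 6 Mansour's Conjecture with One-Sided Error

### 6.1 The Lower Bound

The idea is to find a nonnegative function, supported on $h^{-1}(0)$, whose low-degree part is nearly that of $1-h\pm\tau$.

*Proof of Theorem 2.* Let $L=\lfloor(\ln\log t)/10\rfloor$. Let $W$ be the largest multiple of $400$ with $24^W\le t$, and put $n=LW/200$. For large $t$ we have $n\ge e^{10L}$ and $n=\Theta(\log t\log\log t)$. The formula $f=\Gamma^*$ has at most $8^W3^W\le t$ terms.

Write $\equiv$ for equality of Fourier coefficients up to degree $n/2$. Lemma 7 with exponents $1$ and $2$ shows, after rescaling, that

$$|\langle r,\tau\rangle|\le\xi\max\big(\mathbf E|r|,\sqrt\mu\,\|r\|_2\big)\qquad\text{whenever }\deg r\le n/2.$$

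By Fact 6, $\tau\equiv\psi_0+u_0$ for some functions with $\|\psi_0\|_\infty\le\xi$ and $\|u_0\|_2\le\xi\sqrt\mu$. Set

$$\gamma=\frac{\mathbf E[u_0+h\psi_0]}{\mathbf E[1-h]},\qquad\psi=\psi_0+\gamma,\qquad u=u_0+h\psi_0-\gamma(1-h).$$

Since $\mathbf Eh\le2\mu$, we obtain

$$\tau\equiv(1-h)\psi+u,\qquad|\psi|\le1,\qquad\mathbf Eu=0,\qquad\|u\|_2=O(\xi\sqrt\mu).$$

Let $p$ be as in the theorem, and choose $\sigma\in\{\pm1\}$ with $\sigma p\le0$ on $f^{-1}(0)$. Define

$$\nu=(1-h)(1+\sigma\psi),\qquad a=1-h+\sigma\tau,\qquad\tilde a=a-\sigma u.$$

Then $\nu\equiv\tilde a$, so the function

$$g=\sigma\big(\tilde a^{\otimes N}-\nu^{\otimes N}\big)$$

has order $n/2$. The product $\nu^{\otimes N}$ is nonnegative and supported on $\Gamma^{-1}(0)$. We need three estimates.

First, $\|a\|_2^2\le1+3\mu$, so $\|a^{\otimes N}\|_2\le e^{3/8}<1.5$.

Second, $\langle a,u\rangle=\langle a-1,u\rangle=O(\xi\mu)$ and $\|u\|_2^2=O(\xi\mu)$. Since $N\mu\le1/4$,

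$$\|\tilde a^{\otimes N}-a^{\otimes N}\|_2^2=\langle\tilde a,\tilde a\rangle^N-2\langle\tilde a,a\rangle^N+\langle a,a\rangle^N=O(\xi).$$

Together with $\mathbf E\nu=\mathbf Ea\le1+\mu$, these two estimates give $\mathbf E|g|\le3$ for large $t$.

Third, $\langle\Gamma,a^{\otimes N}\rangle=(\mathbf Ea)^N-(\mathbf E[(1-h)a])^N$. Both bases are at least $1-3\mu$, and their difference is $\sigma\langle h,\tau\rangle$. Therefore

$$\sigma\langle\Gamma,a^{\otimes N}\rangle\ge N(1-3\mu)^{N-1}\cdot\frac\mu2\ge\frac1{40}.$$

Using the sign condition on $p$, and then $\|p-f\|_2\le1/100$, we find

$$\langle p,g^*\rangle\ge\sigma\big\langle p,(\tilde a^{\otimes N})^*\big\rangle\ge\frac1{40}-\frac{1.5}{100}-O(\sqrt\xi)\ge\frac1{200}$$

for large $t$. Fact 5 gives $\deg p\ge n/2$ and $\|\hat p\|_1\ge2^{n/2}/600$. ■

### 6.2 The Upper Bound

Let $f=T_1\vee\cdots\vee T_t$ have terms of length at most $w$, where $w\ge2$. Let $V_i$ be the set of variables of $T_i$, and let $\iota(x)$ be the index of the first term that $x$ satisfies ($\infty$ if there is none). Then $\mathbf 1[\iota=i]=T_ic_i$, where $c_i$ is a CNF formula of width at most $w$ in the variables outside $V_i$. Define

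$$G(z)=\sum_iT_i\cdot U_zc_i=\sum_kG_kz^k.$$

Then $G(1)=f$. Each $G_k$ has degree at most $w+k$ and vanishes on $f^{-1}(0)$. We bound $G$ on the unit circle and near $z=1$.

An *$\alpha$-random subcube* leaves each variable free independently with probability $\alpha$, and fixes the others uniformly.

**Lemma 13.** *For $|\omega|\le\pi$, we have $\|G(e^{i\omega})\|_2\le e^{2w|\omega|}$.*

*Proof.* Let $z=e^{i\omega}$ and $s=|\sin(\omega/2)|$; we may assume $s>0$. Let $d_i(x)$ be the number of literals of $T_i$ that are false at $x$. The operator $U_{\bar z}$ is unitary, and $U_{\bar z}G(z)=\sum_ic_i\,U_{\bar z}T_i$. Since $|U_{\bar z}T_i|\le s^{d_i}$, it suffices to bound the norm of

$$\Phi=\sum_ic_is^{d_i}.$$

Let $x'$ be obtained from $x$ by resampling each bit independently with probability $\alpha=s/2$. Put $\mathrm{st}(x)=\Pr[\iota(x')=\iota(x)]$. Let $x^{(i)}$ be $x$ with the variables in $V_i$ reset to satisfy $T_i$. If $c_i(x)=1$, then $\iota(x^{(i)})=i$ and

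$$\Pr[\iota(x')=i]\ge(s/4)^{d_i(x)}\,\mathrm{st}(x^{(i)}).$$

The left sides sum to at most $1$ over $i$. By Cauchy–Schwarz,

$$\Phi(x)^2\le\sum_i\frac{c_i(x)(4s)^{d_i(x)}}{\mathrm{st}(x^{(i)})},\qquad\text{and so}\qquad\mathbf E\Phi^2\le(1+4s)^w\,\mathbf E[f/\mathrm{st}].$$

Apply Jensen's inequality to the choice of resampled coordinates. It shows that $\mathbf E[f/\mathrm{st}]$ is at most the expected number of finite values taken by $\iota$ on an $\alpha$-random subcube $Q$.

We count these values with an encoding of Lovett, Wu and Zhang [LWZ20]. If $\iota$ takes the value $i$ on $Q$, fix the $j$ free variables of $V_i$ so as to satisfy $T_i$, obtaining $Q'$. Then $T_i$ is the first term that is identically true on $Q'$. So $Q'$ and the set of newly fixed variables determine $(Q,i)$. Moreover,

$$\Pr[Q]=\Big(\frac{2\alpha}{1-\alpha}\Big)^j\Pr[Q']\le(2s)^j\Pr[Q'].$$

The expected number of values is thus at most $(1+2s)^w$. Hence $\mathbf E\Phi^2\le e^{6sw}\le e^{3w|\omega|}$. ■

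We use Håstad's switching lemma [Hås86] in its form for canonical decision trees (see [Tha22]). This tree repeatedly queries the free variables of the first term not yet falsified, and stops when that term is satisfied or no term remains. In particular, it computes $\iota$. On an $\alpha$-random subcube, its depth $\Delta$ satisfies $\Pr[\Delta\ge j]\le(C\alpha w)^j$ for an absolute constant $C\ge1$.

**Lemma 14.** *Let $R=1/(18Cw)$. If $|z-1|\le R$, then $\|G(z)\|_2\le2$.*

*Proof.* Write $z=1+R(\zeta-1)$, so that $|\zeta|\le2$. Let $I$ contain each coordinate independently with probability $R$, and let $U^I_\zeta$ apply $U_\zeta$ to the coordinates in $I$. Then $G(z)=\mathbf E_I\sum_iT_i\,U_\zeta^Ic_i$.

Fix $I$ and the bits outside it. On this subcube, $T_ic_i$ is the sum of the indicators of the leaves labelled $i$. Each such indicator is $T_i$ times a conjunction of at most $\Delta$ literals outside $V_i$. The operator $U^I_\zeta$ sends that conjunction to a function of magnitude at most $(3/2)^\Delta$.

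There are at most $2^\Delta$ leaves, so $|\sum_iT_iU^I_\zeta c_i|\le3^\Delta$. Therefore $\|G(z)\|_2^2\le\mathbf E\,9^\Delta\le\sum_{j\ge0}(9CRw)^j=2$. ■

*Proof of Theorem 3.* Delete all terms longer than $w$. This changes $f$ by at most $\sqrt\epsilon/2$ in $L_2$ and can only enlarge $f^{-1}(0)$. It remains to approximate the new formula within $\sqrt\epsilon/2$.

Let $K=\lceil C_1w\log(w/\epsilon)\rceil$ for a large absolute constant $C_1$. Mansour [Man95] proved that a CNF formula $c$ of width $w$ has $\sum_{|S|\le K}|\hat c(S)|\le w^{O(K)}$. For $k\le K$, form $\tilde G_k$ from $G_k$ by discarding every coefficient $\hat c_i(S)$ of magnitude below $\beta$. The discarded part of each $c_i$ has squared norm at most $\beta w^{O(K)}$. Since $t\le2^w$, some $\beta=w^{-O(K)}$ ensures that

$$\sum_{k\le K}2^k\|G_k-\tilde G_k\|_2\le\sqrt\epsilon/4.\tag{3}$$

Let $p$ be the orthogonal projection of $f$ onto the span of $\tilde G_0,\dots,\tilde G_K$. It vanishes on $f^{-1}(0)$ and has degree at most $K+w$. It has at most $t2^w/\beta^2=w^{O(K)}$ nonzero coefficients.

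Suppose $p\ne f$, and put

$$g=\frac{f-p}{\|f-p\|_2},\qquad\phi(z)=\sum_{k>K}\langle G_k,g\rangle z^k.$$

The function $g$ is orthogonal to every $\tilde G_k$. By (3), $\phi(z)$ is within $\sqrt\epsilon/4$ of $\langle G(z),g\rangle$ for $|z|\le2$. In particular,

$$\|f-p\|_2=\langle G(1),g\rangle\le|\phi(1)|+\sqrt\epsilon/4.$$

Lemmas 13 and 14 give $|\phi(e^{i\omega})|\le2e^{2w|\omega|}$, and $|\phi(z)|\le3$ for $|z-1|\le R$.

Let $z_0=1-R/4$, and consider $z$ with $|z-z_0|\le R/8$. Then $R/8\le1-|z|\le3R/8$ and $|e^{i\omega}-z|=\Omega(|\omega|+R)$. The function $\ln|\phi(z)/z^K|$ is subharmonic, so it is bounded by its Poisson integral:

$$\ln|\phi(z)|\le-\frac{KR}8+\ln2+O\left(\int_0^\pi\frac{R\cdot w\omega}{(\omega+R)^2}\,d\omega\right)\le-\frac{KR}8+O(\log w).$$

Apply Hadamard's three-circles theorem about $z_0$, with radii $R/8$, $R/4$ and $R/2$. The middle circle passes through $1$, and $|\phi|\le3$ on the outer one. Hence

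$$|\phi(1)|^2\le3\,w^{O(1)}e^{-KR/8}.$$

This is at most $\epsilon/16$ when $C_1$ is large, which gives $\|f-p\|_2\le\sqrt\epsilon/2$. ■

## 7 Discussion

**On proofs of Mansour's conjecture.** A proof of the conjecture must use an error estimate that breaks down for every exponent above $2$. It must also produce polynomials that take both signs on the falsifying assignments of some formulas. So interpolation in the terms, or in Razborov's modified terms, cannot prove it on its own, however the interpolating polynomial is chosen. Such interpolation cannot even improve the exponent in Mansour's $t^{O(\log\log t)}$ bound by more than a constant factor.

**On small-bias distributions.** Fooling a formula requires sandwiching polynomials that are close only in $L_1$ [DETT10]. A single norm is then involved, and Lemma 7 does not apply. Our results therefore leave open whether polynomially small bias fools all DNF formulas with constant error. They also leave a gap between $\log\log t$ and $(\log\log t)^2$ in the sparsity exponent of Corollary 4.
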